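# Deciding Computational Indistinguishability Exactly

Claude

*Autonomous unpublished manuscript*

### A Complete Procedure for IND-CCA2 with Honest Keys and No Length Tests, and Incompleteness with Length Tests

**Abstract.** The Bana–Comon logic expresses the security of a protocol with boundedly many sessions as a ground formula. Koutsos showed that derivability of such formulas from a sound but incomplete set of axioms is decidable. We study the underlying question: does the formula hold for every IND-CCA2 scheme and every polynomial-time adversary?

We assume that a perfectly correct IND-CCA2 scheme exists, fix an encoding of pairs, and consider formulas in which private keys only decrypt and encryption randomness is fresh. Without the length symbol, the question is decidable, and $\mathsf{C_=P}$-complete. With it, the valid formulas are not recursively enumerable, so no recursive axiomatization is sound and complete. This second result uses the recent undecidability of linear information inequalities. Independently, and with no cryptographic assumption, we show that length tests make the logic undecidable even without encryption.

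## I. Introduction

A failed security proof leaves open whether the protocol or the proof method is at fault. In the logic of Bana and Comon [1], an indistinguishability property of a protocol with boundedly many sessions becomes a ground formula $\vec u\sim\vec v$. A derivation from sound axioms gives computational security. When there is no derivation, one obtains a first-order countermodel, which need not correspond to any computational attack.

*a) Deciding Security:* Koutsos [2] gave a 3-NExpTime procedure for derivability from a set of axioms for IND-CCA2 encryption. These axioms are incomplete. For instance, they derive $b\sim\mathsf{false}$ for no conditional-free normal form $b$ other than $\mathsf{false}$ [2, Sec. VI-B]. They therefore miss the fact that an encrypted nonce cannot be recovered:
$$\mathsf{eq}\big(g(\mathsf{pk}(k),\mathsf{enc}(n,\mathsf{pk}(k),r)),\,n\big)\sim\mathsf{false}.\tag{1}$$
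Koutsos contrasts his procedure with a semantically complete one for a language without encryption [8]. He expects that a complete axiomatization would lead to undecidability. We study the semantic problem itself:

> **Input:** A ground formula $\vec u\sim\vec v$.
> **Question:** Does it hold in every computational model whose encryption scheme is IND-CCA2?

If no such scheme exists, the answer is always yes. So we assume that one exists, and we need no other hardness assumption.

*b) Contributions:* Call a formula *honest* if private keys are used only to decrypt and every encryption has its own randomness. These are the usual side conditions of the IND-CCA2 axioms. Honest formulas may contain else-branches, nested encryptions, encryption under adversarial keys, decryption of arbitrary messages, and unspecified functions. The status of the problem for them depends on one symbol, $\mathsf{zero}(x)=0^{|x|}$, through which a formula can compare lengths.

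- Without $\mathsf{zero}$, the problem is $\mathsf{C_=P}$-complete, and hence decidable in polynomial space. Every rejected formula has an attack with constant advantage for some IND-CCA2 scheme.
- With $\mathsf{zero}$, the set of positive instances is not recursively enumerable. So the incompleteness of the logic cannot be repaired by adding axioms. The proof is a reduction from linear information inequalities [3].

We also prove undecidability for formulas with $\mathsf{zero}$ and no encryption. This uses neither [3] nor a cryptographic assumption.

*c) Game Transformations:* The first result describes all secure honest formulas without $\mathsf{zero}$. One multi-user IND-CCA2 hop on each side leaves two statistically close games. On this class, longer sequences of games and non-black-box reductions prove nothing more.

*d) Scope and Limitations:* Messages are non-empty and decryption is perfectly correct. The decision procedure fixes an encoding of pairs, since hiding depends on plaintext lengths. It does not cover private keys sent as messages. We assume nothing about the format or length of keys and ciphertexts, so the scheme that refutes a formula may be contrived.

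*e) Outline:* Section II presents the logic and Section III states the results. Sections IV and V compute a normal form. Section VI builds the countermodels, and Section VII gives the procedure. Section VIII treats length tests, and Section IX discusses related works.

## II. The Logic

### A. Syntax

We use the signature of [2], with a single sort. Ground terms are built from names, a countable set $\mathcal G$ of adversarial function symbols, and
$$\mathsf{true},\ \mathsf{false},\ \mathsf{eq},\ \mathsf{if\text{-}then\text{-}else},\ \langle\cdot,\cdot\rangle,\ \pi_1,\ \pi_2,\ \mathsf{pk},\ \mathsf{sk},\ \mathsf{enc},\ \mathsf{dec},\ \mathsf{zero}.$$
Boolean connectives abbreviate conditionals. Terms may be given as directed acyclic graphs. A *formula* is $\vec u\sim\vec v$, for two vectors of ground terms of equal length.

**Definition 1.** Divide the names into three kinds: nonces $n$, key names $k$ and randomness names $r$. A term or vector is *honest* if no randomness name is used by two distinct encryption subterms, and its terms are generated by
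$$\begin{aligned}t::={}&n\mid\mathsf{true}\mid\mathsf{false}\mid\mathsf{pk}(k)\mid\mathsf{enc}(t,t,r)\mid\mathsf{dec}(t,\mathsf{sk}(k))\mid\langle t,t\rangle\mid\pi_i(t)\\&\mid g(t,\dots,t)\mid\mathsf{eq}(t,t)\mid\mathsf{if}\ t\ \mathsf{then}\ t\ \mathsf{else}\ t\mid\mathsf{zero}(t).\end{aligned}$$
A formula is honest if both sides are. It is *zero-free* if $\mathsf{zero}$ does not occur in it.

### B. Semantics

Messages are non-empty bit-strings. For security parameter $\eta$, names denote independent uniform $\eta$-bit strings. The constants $\mathsf{true}$ and $\mathsf{false}$ denote $1$ and $0$, $\mathsf{eq}$ tests equality, and $\mathsf{zero}(x)=0^{|x|}$. A conditional takes its first branch when its test is $\mathsf{true}$.

We set $\langle x,y\rangle=\hat x\,01\,\hat y$, where $\hat x$ is $x$ with every bit doubled. Thus $|\langle x,y\rangle|=2|x|+2|y|+2$. No pair starts with $10$, and a name is a pair with negligible probability.

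A *computational model* $\mathcal M$ interprets the other symbols by deterministic polynomial-time algorithms, which receive $1^\eta$. The algorithms for $\mathcal G$ also read a common random tape $\rho$, independent of the names. We require
$$\pi_i(\langle x_1,x_2\rangle)=x_i,\qquad \mathsf{dec}(\mathsf{enc}(x,\mathsf{pk}(y),z),\mathsf{sk}(y))=x.$$
The formula $\vec u\sim\vec v$ *holds* in $\mathcal M$ if no polynomial-time distinguisher reading $\rho$ has non-negligible advantage.

The model is *secure* if its scheme, run on uniform $\eta$-bit seeds, is IND-CCA2. In that game the adversary has a left-right oracle for plaintexts of equal length, and a decryption oracle that refuses the answers of the first oracle. Security then also holds for several keys with a common challenge bit [4]. A formula is *valid* if it holds in every secure model.

We write $\Pr_{\mathcal M}[b]$ for the probability that $b$ evaluates to $\mathsf{true}$, and $\simeq$ for equality up to a negligible function.

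**Lemma 1.** *In a secure model, for every polynomial $q$, the following are negligible:*
$$\max_v\Pr_k[\mathsf{pk}(k)=v],\qquad \max_{1\le\ell\le q(\eta)}\ \mathbb E_k\max_v\Pr_r[\mathsf{enc}(0^\ell,\mathsf{pk}(k),r)=v].$$

*Proof.* The largest mass of a distribution is at most the square root of its collision probability. By concavity, it suffices to bound the average collision probabilities.

For keys, an adversary samples $k'$. If $\mathsf{pk}(k')$ is the challenge key, it decrypts the challenge with $\mathsf{sk}(k')$. Its advantage is the collision probability.

For ciphertexts, an adversary picks a random $\ell\le q(\eta)$, submits $(0^\ell,1^\ell)$, and compares the answer with its own encryption of $0^\ell$. By correctness, an encryption of $1^\ell$ never passes this test. So the advantage is at least $1/q(\eta)$ times the collision probability for any given $\ell$. ∎

## III. Main Results and Difficulties

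Recall that $\mathsf{C_=P}\subseteq\mathsf{PSPACE}$ is the class of zero sets of $\mathsf{GapP}$ functions, that is, of differences of two $\#\mathsf P$ functions.

**Theorem 1.** *Assume that a secure model exists. Validity of honest zero-free formulas is $\mathsf{C_=P}$-complete. If such a formula is not valid, then in some secure model a distinguisher has constant advantage for infinitely many $\eta$.*

**Theorem 2.** *Assume that a secure model exists. The set of valid honest formulas of the form $b\sim\mathsf{false}$ is not recursively enumerable. Hence no recursively enumerable set of sound first-order axioms entails all of them.*

**Theorem 3.** *It is undecidable whether $b\sim\mathsf{false}$ holds in every computational model, even if $b$ uses only names, $\mathcal G$, $\mathsf{true}$, $\mathsf{false}$, $\mathsf{eq}$, conditionals and $\mathsf{zero}$.*

*a) Difficulties:* Theorem 1 faces three obstacles. First, unspecified functions create branches of unknown probability, and these branches must be counted. Second, ciphertexts are not opaque: they may parse as pairs or contain the public key, and malformed ones may decrypt to anything. Third, every behaviour that we treat as possible must be realized by a scheme that is still IND-CCA2.

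*b) Proof Sketch:*

- We replace honestly encrypted plaintexts by their lengths.
- We expand the acceptance probability of a distinguisher as an integer combination of probabilities of finite *tables* of function calls. A syntactic test discards tables of negligible probability.
- We show that the remaining tables are linearly independent over secure models. Validity then means that all coefficients cancel.

## IV. Removing the Plaintexts

The *ideal symbols* are $\pi_1$, $\pi_2$, the symbols of $\mathcal G$, and four new symbols
$$\mathsf P(k),\qquad \mathsf E(\ell,k,r),\qquad \mathsf D(x,k),\qquad \mathsf F(m,x,n).$$
The argument $\ell$ is a length.

An *ideal model* interprets these symbols, for each $\eta$ and $\rho$, by functions with polynomially bounded output length. The functions need not be efficient. We require that $\pi_1,\pi_2$ project pairs, that $\mathsf P,\mathsf E$ do not depend on $\rho$, and that $\mathsf P(k)$ and $\mathsf E(\ell,k,r)$ satisfy the two bounds of Lemma 1.

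A secure model $\mathcal M$ gives an ideal model $\mathcal M^\circ$, with
$$\mathsf P=\mathsf{pk},\quad \mathsf E(\ell,k,r)=\mathsf{enc}(0^\ell,\mathsf{pk}(k),r),\quad \mathsf D(x,k)=\mathsf{dec}(x,\mathsf{sk}(k)),\quad \mathsf F=\mathsf{enc}.$$

Let $b$ be an honest zero-free term with key names $k_1,\dots,k_s$. List its subterms, in the sense of the grammar, with children before parents. The translation $t\mapsto t^\circ$ commutes with all symbols except the following.

- $\mathsf{pk}(k)^\circ=\mathsf P(k)$.
- $\mathsf{enc}(m,x,r)^\circ$ is a cascade of conditionals. It returns $\mathsf E(|m^\circ|,k_i,r_i)$ for the first $i$ with $x^\circ=\mathsf P(k_i)$. If there is none, it returns $\mathsf F(m^\circ,x^\circ,r_0)$. Here $r_1,\dots,r_s$ are new randomness names and $r_0$ is a new nonce.
- $\mathsf{dec}(x,\mathsf{sk}(k))^\circ$ is also a cascade. It returns $m^\circ$ for the first earlier subterm $e=\mathsf{enc}(m,y,r)$ with $y^\circ=\mathsf P(k)$ and $e^\circ=x^\circ$. If there is none, it returns $\mathsf D(x^\circ,k)$.

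As a graph, $b^\circ$ has polynomial size.

**Lemma 2.** *For every secure model, $\Pr_{\mathcal M}[b]\simeq\Pr_{\mathcal M^\circ}[b^\circ]$.*

*Proof.* A multi-user adversary receives $s$ public keys, samples the nonces and $\rho$, and evaluates the subterms in order.

To encrypt $m$ under one of these keys, it submits $(m,0^{|m|})$ and records $m$ with the answer. Under any other key it encrypts by itself. To decrypt a ciphertext, it returns the first plaintext recorded for that ciphertext and key, if there is one. Otherwise it calls the decryption oracle.

By Lemma 1, the public keys are distinct except with negligible probability. In that case the adversary computes $b$ in the left world, by correctness, and $b^\circ$ in the right world. ∎

## V. Tables and Normal Forms

### A. Tables

A *pattern* is built by pairing from variables, nonces, $\mathsf{true}$ and $\mathsf{false}$. Its *length* is a linear form in the formal unknowns $\eta$ and $|y|$:
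$$\mathrm{len}(\mathsf{true})=\mathrm{len}(\mathsf{false})=1,\quad\mathrm{len}(n)=\eta,\quad\mathrm{len}(y)=|y|,$$
$$\mathrm{len}\langle p,p'\rangle=2\,\mathrm{len}(p)+2\,\mathrm{len}(p')+2.$$
A variable *occurs* in a form if its coefficient is positive. A substitution $\theta$ acts on forms by $|y|\mapsto\mathrm{len}(\theta(y))$.

A *row* is an expression $f(\vec a)\mapsto p$, where $f$ is an ideal symbol and $p$ is a pattern. The message arguments are patterns, and the key and randomness arguments are names of those kinds. The first argument of $\mathsf E$ is the length of a pattern.

**Definition 2.** A *table* is a finite set of rows such that:

- each randomness name occurs in at most one row;
- the rows can be ordered so that every variable on the left of a row occurs on the right of an earlier row.

Given values of the names, the table *holds* in an ideal model if some assignment of messages to its variables satisfies all rows.

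This assignment is unique. It is found by *evaluating* the table: make the calls in order, and match each result against the right side. Two tables are *isomorphic* if they differ by a bijective renaming of variables and names that preserves kinds. Isomorphic tables hold with the same probability.

A table is *reduced* if:

- **(R1)** its rows have distinct left sides;
- **(R2)** no left side has the form $\pi_i(\langle p_1,p_2\rangle)$;
- **(R3)** no right side is a variable with no other occurrence in the table.

**Lemma 3.** *For an honest zero-free term $b$ there are signs $\varepsilon_i\in\{-1,0,1\}$ and reduced tables $T_i$ such that, in every ideal model,*
$$\Pr[b^\circ]\simeq\sum_i\varepsilon_i\Pr[T_i].$$
*The index $i$ has polynomial length, and $(\varepsilon_i,T_i)$ is computable in polynomial time from $b$ and $i$.*

*Proof.* Replace $b^\circ$ by $\mathsf{eq}(b^\circ,\mathsf{true})$, and every test $c$ of a conditional by $\mathsf{eq}(c,\mathsf{true})$. An assignment $\sigma$ of truth values to the $\mathsf{eq}$-subterms resolves all these subterms and all conditionals. By induction on subterms, $\sigma$ is the actual assignment if and only if the resolved arguments of each $\mathsf{eq}$ are equal exactly when $\sigma$ says so.

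Sum over the $\sigma$ that make the root true. Write the indicator of each disequation as one minus that of the equation. This expresses the indicator of $b^\circ$ as a signed sum of conjunctions of equations without $\mathsf{eq}$ or conditionals.

Given such a conjunction, introduce a variable and a row for each subterm headed by an ideal symbol. We obtain a table and equations between patterns.

Except with negligible probability, the nonces denote distinct non-pairs, different from the constants. Messages are freely generated under pairing by the non-pairs. So we can solve the equations by syntactic unification, treating nonces as constants. If a unification fails, we set $\varepsilon_i=0$. Then repeat the following steps.

- If two rows have the same left side, unify their right sides and delete the later row.
- For a row $\pi_j(\langle p_1,p_2\rangle)\mapsto p$, unify $p$ with $p_j$ and delete the row.
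- Delete a row that violates (R3).

Each step preserves the event. It also preserves the ordering condition, because the variables on the right of the deleted row occur earlier or nowhere else. Each step removes a row. With shared subterms and binary coefficients, the computation takes polynomial time. ∎

### B. Feasible Tables

Let $a$ be a name of a table $T$. Let $K_a$ be the least set of patterns and names such that:

- it contains $\mathsf{true}$, $\mathsf{false}$ and every name other than $a$;
- it contains a pair if and only if it contains both components;
- it contains the right side of each row whose arguments, other than the length, it contains.

Intuitively, $K_a$ is what can be computed without $a$. Put $\mathrm{supp}(p)=\{a: p\notin K_a\}$. The support of a row is the union of the supports of its arguments other than the length.

**Definition 3.** $T$ is *feasible* if:

- $n\in\mathrm{supp}(n)$ for every nonce $n$ of $T$;
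- $k\in\mathrm{supp}(p)$ for every row $\mathsf P(k)\mapsto p$;
- $r\in\mathrm{supp}(p)$ for every row $\mathsf E(\lambda,k,r)\mapsto p$.

**Lemma 4.** *An infeasible table has negligible probability in every ideal model.*

*Proof.* All lengths met while evaluating $T$ are bounded by a polynomial. Fix $\rho$, and fix one of the polynomially many vectors of values of the length arguments. Consider the event that $T$ holds with these lengths.

By induction on $K_a$, on this event the value of each $p\in K_a$ is a fixed function of the names other than $a$. Infeasibility therefore forces one of $n$, $\mathsf P(k)$ or $\mathsf E(\ell,k,r)$ to equal a value that does not depend on $n$, $k$ or $r$, respectively. This has negligible probability, uniformly in $\rho$ and the lengths. Sum over the lengths. ∎

In a feasible table, supports have the following properties.

- **(S1)** $\mathrm{supp}(a)=\{a\}$ for names, and the support of a pair is the union of the supports of its components.
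- **(S2)** The support of the right side of a row is contained in the support of the row.
- **(S3)** A randomness name $r$ is not in the support of any row, or of any variable, occurring before the row of $r$.

The first two follow from the definitions, since key and randomness names do not occur in patterns. For (S3), induction along the earlier rows puts all their arguments and right sides in $K_r$.

**Definition 4.** The *normal form* $\mathrm{NF}(b)$ is the formal sum $\sum_i\varepsilon_iT_i$ of Lemma 3, with infeasible tables removed and isomorphic tables identified.

*Example 1.* For the left side of (1), the only table left after cancellation is
$$\mathsf P(k)\mapsto y,\qquad\mathsf E(\eta,k,r)\mapsto z,\qquad g(y,z)\mapsto n.$$
Here $n\in K_n$, so the normal form is $0$. If we replace the last row by $\pi_1(z)\mapsto y$, the table becomes feasible. Indeed, a secure scheme may reveal the public key in its ciphertexts.

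## VI. Canonical Models

Fix a feasible reduced table $T$, ordered as in Definition 2, and a secure scheme $(\mathsf{pk}_0,\mathsf{sk}_0,\mathsf{enc}_0,\mathsf{dec}_0)$. All constructions concern sufficiently large $\eta$.

We build models in which each row can be switched off. For each row $e$, take a new variable $y_e$ and give it the support of $e$. For $J\subseteq T$, let $T_J$ be $T$ with the right side of each $e\notin J$ replaced by $y_e$. Supports remain those computed in $T$. Then (S1)–(S3) and the conditions of Definition 3 also hold for $T_J$.

### A. Tokens and Boxes

Fix $w$ such that $T$ has at most $2^w$ names. For each kind of name occurring in $T$, fix a surjection from $\{0,1\}^w$ onto the names of that kind. We run the base scheme with security parameter $\eta-w$. There are three kinds of *tokens*.

- A *nonce token* is an $\eta$-bit string that is not a pair.
- A *key token* is $\kappa=(\gamma,\mathit{pub})$, with $\gamma\in\{0,1\}^w$. For a seed $k=\gamma k'$, put $\kappa(k)=(\gamma,\mathsf{pk}_0(k'))$.
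- A *ciphertext token* is $\tau=(\gamma,\kappa,\ell,c)$. For a seed $r=\gamma r'$ and a key token $\kappa$ containing $\mathit{pub}$, put
$$\tau(m,\kappa,r)=\big(\gamma,\ \kappa,\ |m|,\ \mathsf{enc}_0(\gamma m,\mathit{pub},r')\big).$$

The *colour* of a token is the nonce, key name or randomness name assigned to its first $w$ bits. It is undefined if $T$ has no name of that kind.

For a variable $y$, a *$y$-box* is a string of length $\eta^{d_y}$ that starts with $10$ and encodes $y$ and one token of each colour in $\mathrm{supp}(y)$. The exponents $d_y$ are chosen below. A *junk box* is a string longer than $\eta$ that starts with $10$ and encodes a reserved label and at most one token. Encodings are canonical and efficiently decodable.

Every message is uniquely a tree of pairs with non-pair leaves. Its *tokens* are its nonce-token leaves and the tokens stored in its box leaves. Its *shape* is the pattern obtained by keeping the two constants, replacing each nonce token by its colour, and replacing each $y$-box by $y$. If some leaf is not covered by these cases, the message has no shape.

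A message of shape $p$ carries a token of every colour in $\mathrm{supp}(p)$. Its length is $\mathrm{len}(p)$, evaluated at $|y|=\eta^{d_y}$.

### B. The Ideal Model $\mathcal I_J$

On pairs, $\pi_1$ and $\pi_2$ project. Any other call *consults* a row $e$ if it has the symbol of $e$ and matches its left side. This means that the message arguments have the prescribed shapes, the key and randomness arguments have the prescribed colours, and the length argument equals the value of the prescribed form. By (R1), and since each randomness name has one row, a call consults at most one row.

The tokens *available* to a call are:

- the tokens of its message arguments;
- $\kappa(k)$, for a key argument $k$;
- $\tau(0^\ell,\kappa(k),r)$, for a call $\mathsf E(\ell,k,r)$.

A call that consults $e$ returns the message whose shape is the right side of $e$ in $T_J$, filled with the first available token of each required colour. Such tokens exist by (S2). If no row is consulted, or the tokens do not fit, the call returns a junk box. This box contains $\kappa(k)$ for $\mathsf P$, the ciphertext token for $\mathsf E$, and nothing otherwise.

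Choose pairwise distinct exponents $d_y\ge2$ in the order in which variables first occur, placing $y_e$ at row $e$. We can choose them so that tokens always fit when a table is evaluated. Indeed, nonce and key tokens have a fixed polynomial size. A token of colour $r$ enters a $y$-box only if it was created by a call that consulted the row of $r$. Its size is then polynomial in $\eta$ and the length form of that row. By (S3), that form involves only exponents chosen before $d_y$.

Since the exponents are distinct, distinct forms evaluate to distinct polynomials in $\eta$.

The outputs of $\mathsf P$, $\mathsf E$ and $\mathsf D$ depend on the seeds only through tokens. We write them as $\mathsf P[\kappa]$, $\mathsf E[\tau]$ and $\mathsf D[x,\kappa]$. The same rules define these expressions for arbitrary tokens. By feasibility, $\kappa$ can be read from $\mathsf P[\kappa]$, and $\tau$ from $\mathsf E[\tau]$. In particular, one can efficiently recognize strings of these two forms.

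### C. The Secure Model $\mathcal M_J$

Interpret $\pi_1$, $\pi_2$ and $\mathcal G$ as in $\mathcal I_J$. Seeds are padded or truncated to $\eta$ bits. Define the scheme as follows.

- $\mathsf{pk}(k)=\mathsf P[\kappa(k)]$ and $\mathsf{sk}(k)=k$.
- $\mathsf{enc}(m,x,r)$ is $\mathsf E[\tau(m,\kappa,r)]$ if $x=\mathsf P[\kappa]$ for some $\kappa$. Otherwise it is $\mathsf F(m,x,r)$.
- If $x=\mathsf E[(\gamma,\kappa(k),\ell,c)]$, then $\mathsf{dec}(x,k)$ decrypts $c$ with the base private key. It returns $m$ if the result is $\gamma m$ with $|m|=\ell\ge1$, and $\mathsf{false}$ otherwise.
- For every other $x$, $\mathsf{dec}(x,k)=\mathsf D[x,\kappa(k)]$.

**Lemma 5.** *$\mathcal M_J$ is a secure model and $\mathcal I_J$ is an ideal model. For every honest zero-free $b$,*
$$\Pr_{\mathcal M_J}[b]\simeq\Pr_{\mathcal I_J}[b^\circ].$$

*Proof.* The algorithms are efficient, and decryption is perfectly correct.

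We simulate the IND-CCA2 game of $\mathcal M_J$ from the base game. Add a random prefix to the base public key to get $\kappa$, and publish $\mathsf P[\kappa]$. On a query $(m_0,m_1)$, choose a random $\gamma$, obtain a base ciphertext $c$ for $(\gamma m_0,\gamma m_1)$, and return $\mathsf E[(\gamma,\kappa,|m_0|,c)]$.

Consider a permitted decryption query $\mathsf E[(\gamma,\kappa,\ell,c)]$. If $c$ is not a previous base answer, use the base decryption oracle. If it is, then $(\gamma,\ell)$ differs from the prefix and length recorded for $c$, so the correct reply is $\mathsf{false}$. All other queries are answered with $\mathsf D[x,\kappa]$. The simulation is perfect, so $\mathcal M_J$ is secure.

The models $\mathcal I_J$ and $\mathcal M_J^\circ$ have the same $\mathsf P$ and $\mathsf E$, so $\mathcal I_J$ is ideal. They can differ on only two kinds of call:

- $\mathsf F(m,x,n)$, where $x$ has the form $\mathsf P[\kappa]$;
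- $\mathsf D(x,k)$, where $x=\mathsf E[\tau]$ and $\tau$ contains $\kappa(k)$.

We prove three claims together, by induction along the subterms $t$ of $b$. The value of $t^\circ$ is the same in both models. Each of its key tokens is some $\kappa(k_i)$. Each of its ciphertext tokens was created by the selected $\mathsf E$-branch of an encryption listed no later than $t$.

Calls output only available tokens, so it suffices to show that no selected branch makes a call of the two kinds above. If the $\mathsf F$-branch is selected with $x^\circ=\mathsf P[\kappa]$, then $\kappa$ is a token of $x^\circ$. Hence $x^\circ=\mathsf P(k_i)$ for some $i$, and an earlier branch would have been selected.

If the $\mathsf D$-branch is selected with $x^\circ=\mathsf E[\tau]$ as above, then $\tau$ was created by an earlier encryption $e$. Its key argument is $\mathsf P(k)$, and $e^\circ=x^\circ$. Again an earlier branch would have been selected.

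Thus $b^\circ$ has the same value in both models, and Lemma 2 concludes. ∎

### D. Isolating a Table

Say that a table $S$ *covers* $T$ if some substitution maps the rows of $S$ bijectively onto those of $T$. The substitution may send variables to patterns, and names to names of the same kind. Put
$$\Delta(S)=\sum_{J\subseteq T}(-1)^{|T|-|J|}\Pr_{\mathcal I_J}[S].$$

**Lemma 6.** *Let $S$ be a reduced table with $|S|\le|T|$. If $S$ does not cover $T$, then $\Delta(S)\simeq0$. Moreover, $\Delta(T)$ is bounded below by a positive constant for large $\eta$.*

*Proof.* Fix values of the names such that no nonce is a pair. A call depends on $J$ only through whether the row it consults is in $J$. So the evaluation of $S$ is a decision tree in the bits $[e\in J]$. A leaf whose path omits some bit contributes zero to the alternating sum.

Consider, then, a successful evaluation in $\mathcal I_J$ that consults every row of $T$. Since $|S|\le|T|$, the rows of $S$ consult the rows of $T$ bijectively. Hence all arguments and results have shapes. Let $\theta$ send each variable of $S$ to the shape of its value, and each name to its colour.

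The substitution $\theta$ maps each row of $S$ to the corresponding row of $T_J$. For everything except length arguments, this is the definition of the calls. For a length argument, the two forms take the same value at $\eta$. There are finitely many possible $\theta$, because variables go to sub-patterns of right sides of $T_J$. So for large $\eta$ the two forms are identical.

Suppose some row $e$ is not in $J$. The variable $y_e$ occurs exactly once in $T_J$, as a whole right side. The corresponding right side in $S$ is then a variable $z$ with $\theta(z)=y_e$. Any other occurrence of $z$, including one in a length, would give another occurrence of $y_e$. This contradicts (R3). Hence $J=T$, and $S$ covers $T$.

Therefore $\Delta(S)$ is, up to a negligible term, the probability that $S$ holds in $\mathcal I_T$ and consults every row. That probability is negligible unless $S$ covers $T$.

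Now let $S=T$. With probability bounded below by a positive constant, every name has itself as colour and no nonce is a pair. By induction along the rows, each variable $y$ then takes as value the $y$-box of the actual tokens of $\mathrm{supp}(y)$. By (R2), each call consults its own row, and it returns the required value. So $T$ holds and consults every row. ∎

## VII. Decision Procedure

Let $\vec u\sim\vec v$ be honest and zero-free. Take a new symbol $g\in\mathcal G$, and put $b=g(\vec u)$ and $b'=g(\vec v)$. Since $g$ ranges over all distinguishers, the formula is valid if and only if $\Pr_{\mathcal M}[b]\simeq\Pr_{\mathcal M}[b']$ in every secure model.

**Proposition 1.** *If $\mathrm{NF}(b)=\mathrm{NF}(b')$, the formula is valid. Otherwise, provided a secure model exists, $g$ has constant advantage for infinitely many $\eta$ in some secure model.*

*Proof.* The first claim follows from Lemmas 2–4.

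For the second, write $\mathrm{NF}(b)-\mathrm{NF}(b')=\sum_S a_SS$, over pairwise non-isomorphic tables with $a_S\ne0$. Choose $T$ among them by the following criteria, in order:

1. the most rows;
2. the least total size of the right sides, as trees;
3. the most variables;
4. the most names.

Suppose that a table $S$ of the sum covers $T$ by $\theta$. It has as many rows as $T$. Substitution does not decrease size, so by criterion 2 the sizes agree. Every variable occurs in a right side, so $\theta$ maps variables to leaves.

Every variable of $T$ is the image of a variable of $S$. By criterion 3, $\theta$ is therefore a bijection on variables. Every name of $T$ is then the image of a name, and by criterion 4, $\theta$ is a bijection on names. So $S$ is isomorphic to $T$.

Build the models of Section VI for $T$. Lemmas 3–6 give
$$\sum_{J\subseteq T}(-1)^{|T|-|J|}\Big(\Pr_{\mathcal M_J}[b]-\Pr_{\mathcal M_J}[b']\Big)\simeq\sum_Sa_S\,\Delta(S)\simeq a_T\,\Delta(T).$$
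The right side is bounded away from zero. There are finitely many $J$, so one of them gives constant advantage infinitely often. ∎

*Proof of Theorem 1.* Combine the families of Lemma 3 for $b$ and $b'$, negating the signs for $b'$. Set the signs of infeasible tables to zero. Feasibility is decidable in polynomial time, by computing each $K_a$ on the sub-patterns of the table.

Let $\mathrm{iso}(S,T)$ be the number of isomorphisms from $S$ to $T$. This is a $\#\mathsf P$ function. Consider
$$\sum_i\varepsilon_i^2\Big(\sum_j\varepsilon_j\,\mathrm{iso}(T_i,T_j)\Big)^2.$$
For $\varepsilon_i\neq0$, the inner sum is the coefficient of $T_i$ times its number of automorphisms. So the whole sum vanishes exactly when the normal forms agree. The class $\mathsf{GapP}$ is closed under products and exponential sums [5]. Hence validity is in $\mathsf{C_=P}$.

For hardness, take propositional formulas $\varphi,\psi$ in $m$ variables. Deciding whether they have equally many satisfying assignments is $\mathsf{C_=P}$-complete. Take distinct nonces and a unary $h\in\mathcal G$, and put
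$$x_i=\mathsf{eq}(h(n_i),\mathsf{true}),\qquad x_i'=\mathsf{eq}(h(n_i'),\mathsf{true}),$$
$$u_\varphi=\varphi(x_1,\dots,x_m)\wedge\bigwedge_i\neg\,\mathsf{eq}(x_i,x_i').$$
If $x_i$ is true with probability $p$ for a given tape, then $u_\varphi$ is true with probability $\#\varphi\cdot(p(1-p))^m$. Interpreting $h$ as the first bit gives $p=1/2$. So $u_\varphi\sim u_\psi$ is valid if and only if $\#\varphi=\#\psi$. ∎

## VIII. Length Tests

The boxes of Section VI can be as long as we like. A length test removes this freedom, and lets a formula bound entropy. We use three abbreviations.

- $\mathrm{new}(\vec s)$ is $g(\vec s)$, for a symbol $g\in\mathcal G$ not used before.
- $\vec s\rhd\vec t$ is $\bigwedge_j\mathsf{eq}(\mathrm{new}(\vec s),t_j)$. It tests that $\vec t$ is recovered from $\vec s$.
- $\mathrm{short}(t)$ is $\mathsf{eq}(\mathsf{zero}(t),\mathsf{zero}(n))$, for any nonce $n$ of the formula. It tests that $|t|=\eta$.

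### A. No Complete Axiomatization

For integers $c=(c_I)_{\emptyset\ne I\subseteq\{1,\dots,m\}}$, consider the inequality
$$\sum_Ic_I\,H(\xi_I)\ge0,\tag{2}$$
where $H$ is Shannon entropy in bits and $\xi_I=(\xi_i)_{i\in I}$. Call $c$ *true* if (2) holds for all jointly distributed $\xi_1,\dots,\xi_m$ with finite ranges. We use the following result.

**Theorem ([3]).** *It is undecidable whether a given $c$ is true.*

By continuity, a false $c$ has a counterexample with dyadic probabilities, and such counterexamples can be enumerated. So the true $c$ are not recursively enumerable. Theorem 2 therefore follows from the next proposition.

**Proposition 2.** *Assume that a secure model exists. From $c$ one can compute an honest term $b_c$ such that $b_c\sim\mathsf{false}$ is valid if and only if $c$ is true.*

An adversary can guess $O(\log\eta)$ bits, so a violation of (2) by that amount must not count. A violation by $\epsilon\eta$ bits must count, however small $\epsilon>0$ is. A public key separates the two cases. Its entropy is superlogarithmic in every secure model, and its length is $o(\eta)$ in some secure model.

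*Proof.* Let $q=\sum_I|c_I|$ and $N=\sum_{c_I<0}|c_I|$. Take nonces $n_0,\dots,n_q$ and a key name $k$. Put $X_i=\mathrm{new}(n_0)$ for $i\le m$, and $V_I=\mathrm{new}(n_0)$ for $c_I<0$.

Let the list $A_1,\dots,A_q$ contain $c_I$ copies of the vector $X_I$ for each $c_I>0$, and $|c_I|$ copies of $V_I$ for each $c_I<0$. For $1\le t\le q$ and $1\le j\le N$, put
$$Y_t=\mathrm{new}(n_t),\qquad Z_t=\mathrm{new}(n_0,n_t),\qquad W_j=\mathrm{new}(n_1,\dots,n_q,\mathsf{pk}(k)).$$
The term $b_c$ is the conjunction of:

- **(a)** $(X_I,V_I)\rhd n_0$, for each $c_I<0$;
- **(b)** $\mathrm{short}(Z_t)$, $Z_t\rhd A_t$ and $(Z_t,Y_t)\rhd n_t$, for each $t$;
- **(c)** $\mathrm{short}(W_j)$ for each $j$, and $(W_1,\dots,W_N)\rhd(Y_1,\dots,Y_q,\mathsf{pk}(k))$.

*Suppose $c$ is true.* Take a secure model. By Lemma 1, the min-entropy $\mu$ of $\mathsf{pk}(k)$ is $\omega(\log\eta)$. Fix a tape for which $b_c$ has probability $2^{-\delta}>0$. All entropies below are conditioned on $b_c$.

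The names have joint entropy $(q+2)\eta-\delta$, so each has entropy at least $\eta-\delta$. The sum of their entropies exceeds their joint entropy by at most $\delta$. By data processing, the same holds for functions of distinct names. Also $H(\mathsf{pk}(k))\ge\mu-\delta$.

By (a), $H(V_I)\ge\eta-\delta-H(X_I)$. Applying (2) to the $X_i$ gives
$$\sum_tH(A_t)\ge N(\eta-\delta).$$
By (b),
$$H(A_t)+\eta-2\delta\le H(A_t,n_t)\le\eta+H(Y_t),$$
so $H(Y_t)\ge H(A_t)-2\delta$. By (c),
$$N\eta\ge\sum_tH(Y_t)+\mu-2\delta\ge N\eta+\mu-(N+2q+2)\delta.$$
So for every tape, $b_c$ has probability at most $2^{-\mu/(N+2q+2)}$, which is negligible.

*Suppose $c$ is false.* Take enough independent copies of a dyadic counterexample. We obtain functions $\xi_i$ of a uniform string in $\{0,1\}^d$ with $\sum_Ic_IH(\xi_I)\le-3q-1$.

Let $\eta=dL$, and cut $n_0$ into $L$ blocks. Let $X_i$ list the values of $\xi_i$ on the blocks. Let $V_I$ be the bit $1$ followed by the rank of each block in its fibre under $\xi_I$. A rank in a fibre of size $s$ is written on $\lceil\log_2 s\rceil$ bits. Then (a) can be satisfied.

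Put $h_t=H(\xi_I)$ if $A_t=X_I$, and $h_t=d-H(\xi_I)$ if $A_t=V_I$. Using a Shannon code in the first case, $A_t$ has an efficient encoding with at most $h_t+1$ expected bits per block. By the law of large numbers, with probability tending to one it can be padded reversibly to $a_t=L(\lceil h_t\rceil+2)$ bits.

If $a_t<\eta$, let $Y_t$ be the first $a_t$ bits of $n_t$, and let $Z_t$ be this encoding followed by the rest of $n_t$. Otherwise let $Y_t=n_t$ and $Z_t=n_0$. Then (b) can be satisfied, and
$$\sum_t|Y_t|\le L\Big(Nd+\sum_Ic_IH(\xi_I)+3q\Big)\le N\eta-L.$$

Finally, run a secure scheme with security parameter $\lfloor\eta^\alpha\rfloor$, for a small rational $\alpha>0$. It remains IND-CCA2, and its public keys have length at most $\sqrt\eta$ for large $\eta$. The $Y_t$ and the padded public key fit into $W_1,\dots,W_N$, which gives (c). So $\Pr[b_c]\to1$ along the multiples of $d$. ∎

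*Remark 1.* The symbols of $\mathcal G$ in $b_c$ act as unspecified public functions, and they can be eliminated. Take a second key name $k'$ and distinct tags built from the constants. Replace $g(\vec s)$ by $\mathsf{dec}(\langle\mathit{tag}_g,\langle\vec s\rangle\rangle,\mathsf{sk}(k'))$, where $\langle\vec s\rangle$ encodes the vector by nested pairs. The first half of the proof applies once $k'$ is fixed. For the second half, prefix genuine ciphertexts with $10$, and let decryption compute the public functions on pairs. This preserves IND-CCA2. So Theorem 2 holds even for protocols that take no input and output one bit.

### B. Undecidability Without Encryption

We use the following result.

**Theorem ([6]).** *For every recursive function $f$ there is a finitely presented residually finite group whose word problem cannot be solved in time $f$.*

*Proof of Theorem 3.* Take a finite presentation of a group $\Gamma$ and a word. By adding generators, we compute a presentation of $\Gamma$ with relations of the form $ab=c$. It has a generator $e$ with $ae=a$ and $ea=a$ for all $a$, and a different generator $z$ that represents the word.

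Let $X_1,X_2,X_3$ be disjoint vectors of two nonces each. For each generator $a$ and $i<j$, let $Y^a_{ij}$ be a vector of two terms $\mathrm{new}(X_i,X_j)$. Let $U=\mathrm{new}(X_2)$. The term $b$ tests that $U$ and all components of the $Y^a_{ij}$ are short, and that:

- **(i)** $(X_i,Y^a_{ij})\rhd X_j$ and $(X_j,Y^a_{ij})\rhd X_i$;
- **(ii)** for each relation $aa'=a''$, each of $Y^a_{12},Y^{a'}_{23},Y^{a''}_{13}$ is recovered from the other two;
- **(iii)** $(Y^z_{12},Y^e_{12},U)\rhd X_2$.

*Suppose $z\ne1$ in a finite quotient $Q$ of $\Gamma$.* For $\eta$ divisible by $|Q|$, let $R$ be a sum of regular representations of $Q$ on $\mathbb F_2^{2\eta}$. Put $Y^a_{ij}=X_i+R(a)X_j$. This satisfies (i), and also (ii), since $Y^{a''}_{13}=Y^a_{12}+R(a)Y^{a'}_{23}$.

The permutation $R(z)$ has at most $\eta$ cycles. Let $U$ hold one coordinate of $X_2$ from each cycle, padded to $\eta$ bits. Together with $Y^z_{12}+Y^e_{12}=(R(z)+1)X_2$, it determines $X_2$. So $b$ has probability one for these $\eta$.

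*Suppose $z=1$ in $\Gamma$.* Form a complex with vertices $1,2,3$, edges $a_{ij}$, and a triangle with sides $a_{12},a'_{23},a''_{13}$ for each relation. Contracting $e_{12}$ and $e_{23}$ shows that its fundamental group is $\Gamma$. By van Kampen's lemma, there is a planar diagram of such triangles whose boundary consists of an edge $z_{12}$ and an edge $e_{12}$. Let $s$ be its number of vertices.

Fix a model and a tape, and let $p$ be the probability of $b$. Draw $s$ independent samples of each $X_i$. Three applications of Jensen's inequality show that all $s^3$ triples satisfy $b$ with probability at least $p^{s^3}$.

Give each vertex of the diagram its own sample of the corresponding $X_i$. Give each edge the value of its $Y^a_{ij}$ on its endpoints. When all triples satisfy $b$, the $s-1$ edges of a spanning tree determine all edges. Indeed, the other edges form a spanning tree of the dual graph, and we apply (ii) from its leaves towards the outer face.

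By (iii), one value of $U$ now determines a boundary vertex. By (i), this determines all vertices. So $2\eta s$ uniform bits are determined by $2\eta(s-1)+\eta$ bits, and this happens with probability at most $2^{-\eta}$. Hence $p\le2^{-\eta/s^3}$, and $b\sim\mathsf{false}$ holds in every model.

A decision procedure would thus give one total algorithm, on pairs of a presentation and a word, that solves the word problem in every finitely presented residually finite group. Its running time is bounded by an increasing recursive function $t$ of the input size. For each fixed group, this is at most $t(2\ell)$ on words of large size $\ell$. This contradicts [6]. ∎

## IX. Related Works

The closest work is that of Koutsos [2], which decides derivability for all ground formulas. Comon-Lundh, Cortier and Scerri [14] give a decision result for reachability axioms. The Squirrel prover [15] and recent automation [16] search for proofs from sound rules. Theorem 1 decides computational truth on its class, and Theorem 2 limits every effective sound proof system for the full logic.

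Semantically complete procedures are known for languages with xor and no encryption [8], [9]. Computational soundness theorems [10], [12], [13] transfer symbolic security under implementation assumptions, and Lemma 2 is the standard game hop of that literature. Micciancio and Warinschi [11] prove completeness for passive Abadi–Rogaway expressions under authenticated encryption. To our knowledge, no earlier procedure is sound and complete for active adversaries and all IND-CCA2 schemes.

The extremal argument in Proposition 1 follows Lovász's method of counting homomorphisms [7]. The new part is the feasibility criterion, together with its realization by secure schemes.

Encoding entropy constraints by networks goes back to Chan and Grant [17]. Undecidability in that area is due to Li [18], to Kühne and Yashfe [19], and to Yashfe [20] in the approximate case. Theorem 2 takes its undecidable problem from [3]. Our contribution there is the reduction, in which the public key sets the threshold for a violation.

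The group encoding in Theorem 3 is the partial Dowling geometry of [19], [20]. We analyse it by counting copies of a van Kampen diagram. Gowers and Long [21] use such diagrams to study dense partial Latin squares.

## X. Conclusion

Assuming that IND-CCA2 encryption exists, validity of honest zero-free formulas is decidable in polynomial space, and every rejection corresponds to a computational attack. With length tests, validity of honest formulas has no complete recursive axiomatization.

Two extensions remain open. The first is to admit private keys as messages. Completeness would then require secure schemes that fail on key cycles, and the constructions we know for cycles of length two use specific assumptions [22]. The second is to build canonical models for other primitives, such as signatures.

## References

[1] G. Bana, H. Comon-Lundh. A computationally complete symbolic attacker for equivalence properties. CCS 2014.

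[2] A. Koutsos. Deciding indistinguishability. arXiv:1811.06936. Published as *Decidability of a sound set of inference rules for computational indistinguishability*, CSF 2019.

[3] Undecidability of bag query containment and unconditional linear information inequalities. arXiv:2612.24918, 2026.

[4] M. Bellare, A. Boldyreva, S. Micali. Public-key encryption in a multi-user setting: security proofs and improvements. EUROCRYPT 2000.

[5] S. Fenner, L. Fortnow, S. Kurtz. Gap-definable counting classes. J. Comput. Syst. Sci., 1994.

[6] O. Kharlampovich, A. Myasnikov, M. Sapir. Algorithmically complex residually finite groups. Bull. Math. Sci., 2017.

[7] L. Lovász. Operations with structures. Acta Math. Acad. Sci. Hungar., 1967.

[8] C. Jutla, A. Roy. Decision procedures for simulatability. ESORICS 2012.

[9] G. Barthe, M. Daubignard, B. Kapron, Y. Lakhnech, V. Laporte. On the equality of probabilistic terms. LPAR 2010.

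[10] M. Abadi, P. Rogaway. Reconciling two views of cryptography. J. Cryptology, 2002.

[11] D. Micciancio, B. Warinschi. Completeness theorems for the Abadi–Rogaway language of encrypted expressions. J. Comput. Secur., 2004.

[12] H. Comon-Lundh, V. Cortier. Computational soundness of observational equivalence. CCS 2008.

[13] M. Backes, E. Mohammadi, T. Ruffing. Computational soundness results for ProVerif. POST 2014.

[14] H. Comon-Lundh, V. Cortier, G. Scerri. Tractable inference systems: an extension with a deducibility predicate. CADE 2013.

[15] D. Baelde, S. Delaune, C. Jacomme, A. Koutsos, S. Moreau. An interactive prover for protocol verification in the computational model. IEEE S&P 2021.

[16] S. Jeanteur, L. Kovács, M. Maffei, M. Rawson. Automated reasoning for indistinguishability in the CCSA. IACR ePrint 2026/1853.

[17] T. Chan, A. Grant. Dualities between entropy functions and network codes. IEEE Trans. Inf. Theory, 2008.

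[18] C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. IEEE Trans. Inf. Theory, 2023.

[19] L. Kühne, G. Yashfe. On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

[20] G. Yashfe. On the recognition problem for limits of entropy functions. arXiv:2509.06302.

[21] W. T. Gowers, J. Long. Partial associativity and rough approximate groups. Geom. Funct. Anal., 2020.

[22] D. Cash, M. Green, S. Hohenberger. New definitions and separations for circular security. PKC 2012.
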